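# Sharp Limits to Selective Shrinkage and the Coalescence of Shrinkage Plots

Claude

*Autonomous unpublished manuscript*

Spike and slab analyses of microarray data select the genes whose posterior variances have settled at 1 on a shrinkage plot. Ishwaran and Rao showed that this happens at rate $1/n$. We determine how much faster it can happen, over all priors, for the unit-variance normal likelihood used in their theory. Among fixed nonflat priors that shrink toward zero, the best rate in the standardized effect $z$ is $z^2e^{-z^2/2}$, attained only by a point spike with a flat slab. Uniformly beyond a cutoff, however, that prior is not optimal. Suppose that the posterior mean must stay below the selection threshold for $|z|\le a$, where $a$ is large, and that the posterior mean and variance must be within $e^{-H^2/2}$ of $z$ and 1 for $|z|\ge t$. Up to an error $O(\sqrt{\log(a+H)})$, the least possible $t$ is $\sqrt{a^2+H^2}$ for normal scale mixtures and

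$$\inf_{s>0}\frac{a^2+s^2+\mathbb E\min(s^2X^2,H^2)}{2s},\qquad X\ \text{standard Cauchy},$$

for arbitrary priors. When $a=o(H)$, the ratio of the second to the first tends to $2/\pi$. The same analysis gives sharp exponents for the posterior probability of a small effect at the cutoff, and for the bias of any selective estimator with mean squared error $O(a^2)$.

KEY WORDS: Hypervariance; Posterior variance; Spike and slab; Uncertainty principle; Wiener–Hopf factorization; Zcut.

## 1. INTRODUCTION

An estimator of gene effects has two tasks. It should pull the many null effects to zero, and it should leave the few real effects alone. Ishwaran and Rao (2003, 2005) called this combination *selective shrinkage* and built a gene selection method on it. They plot each posterior mean against the corresponding posterior variance and select the genes whose variances coalesce at 1, the value under a flat prior. Corollary 1 and Theorem 4 of their 2005 article justify the plot: for a nonzero effect, the shrinkage factor and the posterior variance are both $1+O_p(n^{-1})$.

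It is natural to ask how far this can be improved. A posterior mean is an analytic function of the data (see Sacks 1963), so it cannot equal least squares beyond a cutoff unless it does so everywhere. Shrinking the null effects must therefore disturb the large ones. This article finds the least possible disturbance.

### 1.1 Earlier Work

The behavior of posterior moments at large observations has been studied since Dawid (1973); see Pericchi and Smith (1992) and Carvalho, Polson, and Scott (2010). That work gives conditions for convergence, and rates for particular families of priors. Johnstone and Silverman (2004), van der Pas, Salomond, and Schmidt-Hieber (2016), and Song (2020) identified priors that imitate thresholding well enough to attain minimax rates for sparse means.

On the frequentist side, Fan and Li (2001) made near-unbiasedness for large effects a design goal. Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) gave general inequalities that limit such goals. We know of no earlier result that optimizes the speed of coalescence over all priors.

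Our tools are classical. They are the uncertainty principle of Hardy (1933), spectral factorization (Paley and Wiener 1934; Wiener 1949), the angle between past and future (Helson and Szegő 1960), and the use of squares to bound a positive measure in moment problems (Akhiezer 1965).

### 1.2 Contributions and Outline

Section 2 sets up the problem, Sections 3–5 state the results, and Section 6 discusses their scope. Proofs are in the Appendix. For the unit-variance normal likelihood, our findings are as follows.

1. Among fixed nonflat priors that shrink toward zero, a point spike with a flat slab has the fastest rate of coalescence, and no other prior has that rate (Thm. 1).

2. Among normal scale mixtures, which include the priors of Ishwaran and Rao, this prior also gives the earliest cutoff, up to a lower-order term (Thm. 2).

3. Our main result gives the earliest cutoff over all priors, to the same accuracy (Thm. 3). When the cutoff $t$ is large relative to the selection threshold, the best tolerance improves from $\exp\{-(1/2+o(1))t^2\}$ to $\exp\{-(\pi^2/8+o(1))t^2\}$. An optimal prior is a spike with a slightly rippled slab.

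4. We find, on the logarithmic scale, the largest posterior probability of a small effect that is compatible with a coalesced plot (Thm. 4).

5. For estimators with mean squared error of the same order as thresholding, we find the earliest point beyond which the bias can be made negligible (Thm. 5).

## 2. SHRINKAGE PLOTS UNDER GENERAL PRIORS

Consider the rescaled spike and slab model with $\sigma^2=1$, as in Section 5 of Ishwaran and Rao (2005). For gene $j$, group $k$, and baseline group $g$, the data enter through

$$z=\widehat\sigma_N^{-1}\sqrt{n_k}\,(\overline Y_{k,j}-\overline Y_{g,j}).$$

The likelihood for the coefficient $\beta$ is $\varphi(z-\beta)$, where $\varphi$ is the standard normal density.

A *prior* is any nonzero measure $\pi$ on the line, proper or not, for which $f(z)=\int\varphi(z-\beta)\,\pi(d\beta)$ is always finite. By Tweedie's formula (see Efron 2011), the posterior mean and variance are

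$$m(z)=z+(\log f)'(z),\qquad v(z)=m'(z)=1+(\log f)''(z).\tag{1}$$

Apart from a sample size factor on the horizontal axis, the shrinkage plot is the curve $(m(z),v(z))$. A *hypervariance prior* is a mixture of $\mathrm N(0,\gamma)$ distributions over $\gamma\ge0$, possibly improper, plus a multiple of Lebesgue measure.

The Zcut rule selects a gene when $|m(z)|$ exceeds a fixed constant $\mathrm{Cut}>0$, into which we absorb the sample size factor. Call $\pi$ *$a$-selective* if

$$|m(z)|\le\mathrm{Cut}\qquad\text{for }|z|\le a.$$

With $M$ genes and normal errors, keeping the number of false detections bounded requires $a$ of order $\sqrt{\log M}$. Say that the plot *coalesces to within $\eta$ beyond $t$* if

$$|m(z)-z|\le\eta\quad\text{and}\quad|v(z)-1|\le\eta\qquad\text{for }|z|\ge t.\tag{2}$$

Throughout, $\eta=e^{-H^2/2}$. The letters $c$, $C$, and $a_0$ denote positive constants depending only on Cut, with $a_0$ sufficiently large.

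*Remark 1.* The likelihood factors over genes and groups. Under any joint prior, with the other statistics held fixed, the posterior of one coefficient therefore has the form (1), with $\pi$ its posterior given those other statistics. So our lower bounds also apply to hierarchical models. Theorems 1–4 concern the functions $m$ and $v$ and need no assumption on the true error distribution.

## 3. THE FASTEST RATE FOR A FIXED PRIOR

For a nonzero effect, $z^2$ is of order $n$, so the rate $n^{-1}$ corresponds to $z^{-2}$. No proper prior improves this rate for the shrinkage factor $m(z)/z$. Indeed, if $1-m(z)/z\le z^{-2}$ for all large $z$, then $f(z)$ is at least a multiple of $1/z$ and is not integrable.

Improper priors can converge much faster. Hardy's theorem identifies the limit.

**Theorem 1.** Suppose that $m(z)$ lies between 0 and $z$ for every $z$. Then

$$L=\limsup_{|z|\to\infty}\frac{|v(z)-1|}{z^2\varphi(z)}$$

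is finite if and only if $\pi$ is proportional to $d\beta+w\delta_0$ for some $w\ge0$. In that case $L=w$.

Thus the prior of Mitchell and Beauchamp (1988), in the limit of an infinitely wide slab, is characterized by the speed at which its plot coalesces. Any faster rate forces the flat prior, which does not shrink.

## 4. THE EARLIEST CUTOFF

Theorem 1 describes the far tail. Gene selection uses a finite cutoff, and the relevant requirement is then (2). We begin with hypervariance priors.

**Theorem 2.** Let $a\ge a_0$ and $H\ge2$. If an $a$-selective hypervariance prior satisfies (2), then $t\ge\sqrt{a^2+H^2}$. For a suitable $w$, the prior $d\beta+w\delta_0$ is $a$-selective and satisfies (2) with $t=\sqrt{a^2+H^2}+C\sqrt{\log(a+H)}$.

### 4.1 Arbitrary Priors

Let $X$ be standard Cauchy, and define

$$J(s)=\tfrac12\,\mathbb E\min(s^2X^2,H^2),\qquad T(a,H)=\inf_{s>0}\frac{a^2+s^2+2J(s)}{2s}.\tag{3}$$

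Replacing $2J(s)$ by its strict upper bound $H^2$ would give $\sqrt{a^2+H^2}$. Hence $T(a,H)$ is always smaller than the cutoff of Theorem 2.

**Theorem 3.** Let $a\ge a_0$ and $H\ge2$.

(a) Let $\pi$ be $a$-selective and let $t\ge a$. Suppose that either

- (i) $|m(z)-z|\le\eta$ for all $z\ge t$, or
- (ii) $m(t)\le t$ and $|v(z)-1|\le\eta$ for all $z\ge t$.

Then $t\ge T(a,H)-C\sqrt{\log(a+H)}$.

(b) Some proper, symmetric, $a$-selective prior satisfies (2) with $t=T(a,H)+C\sqrt{\log(a+H)}$.

Under (i), the condition $t\ge a$ holds automatically. The lower bound requires coalescence of only one moment in one tail, whereas the construction gives both moments in both tails.

The minimization in (3) has the parametric solution

$$T=\frac2\pi\Big(H+s\arctan\frac sH\Big),\qquad a^2=\frac2\pi\Big(sH+(s^2-H^2)\arctan\frac sH\Big),\qquad s\ge0.$$

Table 1 gives some values.

*Table 1. Leading Term of the Earliest Cutoff, in Units of $H$*

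| $a/H$ | 0 | .25 | .5 | 1 | 2 |
|---|---|---|---|---|---|
| Hypervariance priors | 1.000 | 1.031 | 1.118 | 1.414 | 2.236 |
| All priors | .637 | .747 | .911 | 1.302 | 2.194 |

Lemma A.1 shows that $2H/\pi\le T(a,H)\le 2H/\pi+a$. Solving for $H$ in Theorems 2 and 3 gives the following.

**Corollary 1.** Let $t\to\infty$ with $a_0\le a=o(t)$. The infimum of the tolerances $\eta$ for which some $a$-selective prior satisfies (2) is $\exp\{-(\pi^2/8+o(1))t^2\}$. Over hypervariance priors it is $\exp\{-(1/2+o(1))t^2\}$.

When effects are bounded away from zero, $t^2$ can be taken proportional to $n$. The corollary then gives the exact exponential rate available to priors that depend on the sample size. This does not conflict with Theorem 1, because the optimal prior changes with $t$.

*Remark 2.* The constant $2/\pi$ has a simple interpretation. The plot sees the prior only through $f$, in which frequencies above $H$ are damped below $\eta$. Knowing $f$ to accuracy $\eta$ on a half-line allows the prior to be extrapolated a distance $2H/\pi$ past the endpoint. This distance is the delay, at frequency zero, of the minimum-phase filter with gain $\exp\{-\min(\xi^2,H^2)/2\}$. A spike lying farther away can be hidden by a ripple in the slab, provided that it is not too heavy.

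### 4.2 What a Coalesced Plot Certifies

The graphical rule treats coalescence as evidence of differential expression. The next result measures that evidence without restricting the prior.

**Theorem 4.** Let $t\ge a_0$, $H\ge2$, and $R=t+H$. With the supremum taken over all priors satisfying (2),

$$\log\sup_\pi\,\mathbb P(|\beta|\le1\mid z=t)=-\min_{s\ge0}\Big\{\frac{(t-s)^2}2+J(s)\Big\}+O\big(R\sqrt{\log R}\big).$$

For example, when $t=H\to\infty$ the supremum is $\eta^{p+o(1)}$, where $p\approx.61$.

For hypervariance priors the exponent is at least 1. To see this, put $u=1/(1+\gamma)$. Given $\gamma$, a Chernoff bound and convexity show that the probability is at most $e^{t-(1-u)t^2/2}\le e^t(u+e^{-t^2/2})$. Moreover, $t\,\mathbb E(u\mid t)=t-m(t)\le\eta$. So part of the evidence in a shrinkage plot comes from the scale mixture assumption.

## 5. SELECTIVE SHRINKAGE WITHOUT A PRIOR

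Now let $Z\sim\mathrm N(\beta,1)$, and measure the disturbance to large effects by bias. Call an estimator $\delta(Z)$ $a$-selective if $|\delta(z)|\le\mathrm{Cut}$ for $|z|\le a$. Hard thresholding at $a$ has maximum mean squared error of order $a^2$, and we allow the same order.

**Theorem 5.** Fix $B\ge4$, on which the constants may also depend. Let $a\ge a_0$ and $H\ge2$, and consider $a$-selective estimators with $\sup_\beta\mathbb E_\beta(\delta-\beta)^2\le Ba^2$.

(a) If $|\mathbb E_\beta\delta-\beta|\le\eta$ for all $\beta\ge t$, then $t\ge a+2H/\pi-C\sqrt{\log(a+H)}$.

(b) Some such estimator has $|\mathbb E_\beta\delta-\beta|\le\eta$ for all $|\beta|\ge a+2H/\pi+C\sqrt{\log(a+H)}$.

(c) If the estimator in (a) is odd and $0\le\delta(z)\le z$ for $z\ge0$, then $t\ge a+H-1$.

Part (c) covers hard thresholding and the SCAD rule of Fan and Li (2001). To leading order, such rules need a margin of at least $H$ beyond the threshold, whereas the optimal margin is $2H/\pi$.

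## 6. DISCUSSION

The polynomial rates of Ishwaran and Rao (2005) can be made exponential, and Theorems 1–3 give the best exponents. The classical spike and slab prior is optimal in the far tail and among scale mixtures. It is not optimal among all priors at a finite cutoff.

Three restrictions should be kept in mind. First, the comparison between Theorems 2 and 3 is informative when the tolerance is small, for example a power of $1/M$. For fixed $\eta$ the difference is absorbed by the error term, whose constant we have not optimized. Second, (2) concerns the two moments shown in the plot and does not say that the whole posterior is within $\eta$ of a normal distribution. Third, we treat $\sigma^2$ as fixed. The rippled prior shows what is attainable, and we do not propose it for routine analysis.

## APPENDIX: PROOFS

Write $\|\cdot\|$ for the $L^2$ norm, $\widehat p(\xi)=\int e^{-i\xi x}p(x)\,dx$, and $\mathcal Lp(s)=\int e^{-sx}p(x)\,dx$. Let $\varphi_\tau$ be the $\mathrm N(0,\tau)$ density. Given $H\ge1$ and a size parameter $R\ge\max(H,2)$, put

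$$\psi(y)=\tfrac12\min(y^2,H^2),\qquad\rho=2H/\pi,\qquad\varepsilon=H^{-3},\qquad\ell=\sqrt{\log R},$$

$$Q(s)=s^2/2+J(s),\qquad A(d)=\sup_{s\ge0}\{sd-Q(s)\}.$$

### Proof of Theorem 1

We use Hardy's theorem in the following form (Hardy 1933; Thangavelu 2004, chap. 1). Suppose that $p$ is entire, that $p(x+iy)=O\{(1+|x|+|y|)^Ne^{y^2/2}\}$, and that $p(x)=O\{(1+|x|)^Ne^{-x^2/2}\}$ on the real line. Then $p/\varphi$ is a polynomial of degree at most $N$.

By (1), $f$ is maximal at 0. It extends to an entire function with $|f(x+iy)|\le f(0)e^{y^2/2}$. Cauchy's estimates on discs of radius $(1+|y|)^{-1}$ give $f^{(j)}(x+iy)=O\{(1+|y|)^je^{y^2/2}\}$.

Suppose that $L<\infty$, and put $q=f'/f$. Because $q'=v-1$, the function $q$ tends to a limit $-\lambda_+\le0$ at $+\infty$ and to a limit $\lambda_-\ge0$ at $-\infty$, with errors $O(|z|\varphi(z))$. Hence

$$p=f''+(\lambda_+-\lambda_-)f'-\lambda_+\lambda_-f=f\{v-1+(q+\lambda_+)(q-\lambda_-)\}$$

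is $O\{(1+z^2)\varphi(z)f(z)\}$ on the real line. So $p/\varphi$ is a polynomial.

If $\lambda_+$ or $\lambda_-$ is positive, then $f$ decays exponentially in one direction, which forces $p=0$. Then $f$ is a bounded combination of $e^{-\lambda_+z}$ and $e^{\lambda_-z}$. It is therefore constant, a contradiction.

Thus $\lambda_\pm=0$ and $f'=O\{(1+|z|)\varphi(z)\}$. Hardy's theorem and $f'(0)=0$ give $f=c_0+c_1\varphi$. Here $c_1\ge0$ because $f$ is maximal at 0, and $c_0>0$ because $q$ is integrable. Uniqueness of Laplace transforms gives $\pi=c_0\,d\beta+c_1\delta_0$. Conversely, if $f=1+w\varphi$, then $(v-1)/(z^2\varphi)\to w$. ∎

### Proof of Theorem 2

For a hypervariance prior, $f(z)=\int_{[0,1]}e^{-uz^2/2}\,G(du)$ for a finite measure $G$, and $z-m(z)=z\,\mathbb E(u\mid z)$. Because $a-m(a)\ge1>\eta$, we have $t>a$. With $\Delta=(t^2-a^2)/2$,

$$\eta\ge t\,\frac{\mathbb E(ue^{-u\Delta}\mid a)}{\mathbb E(e^{-u\Delta}\mid a)}\ge e^{-\Delta}a\,\mathbb E(u\mid a)\ge e^{-\Delta}.$$

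This is the lower bound.

For attainment take $w=e^{(a+1)^2/2}$. Then $m(a)=a/\{1+w\varphi(a)\}\le\mathrm{Cut}$. Also, $|f'|$ and $|f''|$ are at most $w(1+z^2)\varphi(z)$, which is below $\eta/4$ beyond the stated cutoff. ∎

### Four Lemmas

**Lemma A.1.** The function $J$ extends analytically to $\operatorname{Re}s>0$, with $\operatorname{Re}J(\sigma+i\xi)=\mathbb E\psi(\xi+\sigma X)\in[0,H^2/2]$.

(a) For $\sigma,\delta>0$, we have $J(\delta)\le\rho\delta$ and

$$\operatorname{Re}J(\sigma+i\xi)\le J(\sigma)+\psi(\xi),\qquad\operatorname{Re}J(\sigma+\delta+i\xi)\le\operatorname{Re}J(\sigma+i\xi)+\rho\delta.$$

Also, $|\operatorname{Re}J(\varepsilon+i\xi)-\psi(\xi)|\le2$.

(b) $Q'(s)=\rho+(2/\pi)s\arctan(s/H)$. For real $s>0$, we have $Q'(s)\ge s$, $0<Q''(s)<1$, and $0\le\partial Q/\partial H\le s$.

(c) $A(d)=0$ for $d\le\rho$, and $0\le A'(d)\le d$ for $d\ge0$. Further, $A(T(a,H))=a^2/2$ and $T(0,H)=\rho$. The function $T$ is nondecreasing and 1-Lipschitz in each argument.

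*Proof.* The extension is $J(s)=\pi^{-1}\int\psi(y)s(s^2+y^2)^{-1}dy$, whose real part is the Poisson integral of $\psi$. It gives $J(\delta)\le\delta\pi^{-1}\int\psi(y)y^{-2}dy=\rho\delta$.

Since $\psi(y)-y^2/2$ is concave and $0\le\psi\le H^2/2$,

$$\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y).$$

The displayed inequalities in (a) follow from the symmetry and stability of the Cauchy law. The last claim in (a) follows from $|\psi(\xi+y)-\psi(\xi)|\le H^{3/2}|y|^{1/2}$ and $\mathbb E|X|^{1/2}=\sqrt2$.

Integration gives $Q(s)=\pi^{-1}\{sH+(s^2+H^2)\theta\}$, where $\theta=\arctan(s/H)$. Hence $Q''=(2/\pi)(\theta+\sin\theta\cos\theta)$ and $\partial Q/\partial H=2H\theta/\pi$. Also, $J$ is increasing on the positive axis. This proves (b).

For $d=Q'(s)$ we have $A'(d)=s\le d$ and $A(d)=\int_0^suQ''(u)\,du\le s^2/2$. So $\sqrt{2A}$ has slope at least 1 on $(\rho,\infty)$. By (3), its inverse is $T(\cdot,H)$. The claim about $H$ follows from (3) and the bound on $\partial Q/\partial H$. ∎

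The second lemma constructs the ripple.

**Lemma A.2.** Let $b\ge0$. There are a bounded even probability density $\kappa$ supported on $[-1/R,1/R]$ and an even real function $h$ with $\sup|h|\le R^Ce^{-b^2/2}$ such that $g=(\kappa+h)*\varphi$ satisfies

$$|g(z)|+|g'(z)|+|g''(z)|\le R^Ce^{-(b^2+H^2)/2}\qquad\text{for }|z|\ge T(b,H)+2.$$

*Proof.* Put $t=T(b,H)+1\ge\rho+1$. Let $P_+$ and $P_-$ denote multiplication by the indicators of $(t,\infty)$ and $(-\infty,-t)$. Let $\Psi$ be the operator on $L^2$ with Fourier multiplier $e^{-J(\varepsilon+i\xi)}$.

The functions $e^{\pm J(\varepsilon+s)}$ are bounded and analytic for $\operatorname{Re}s>-\varepsilon$. By the Paley–Wiener theorem, $\Psi$ and $\Psi^{-1}$ preserve vanishing on any left half-line. Their adjoints preserve vanishing on any right half-line. Conjugating such a multiplier by $e^{-\sigma x}$ moves its argument from $i\xi$ to $\sigma+i\xi$, within a strip where it is bounded and analytic.

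The unitary operator $U=\Psi^{-1}\Psi^*$ has multiplier $\exp\{J(\varepsilon+s)-J(\varepsilon-s)\}$ at $s=i\xi$. On $\operatorname{Re}s=\varepsilon/2$, its modulus is at most $e^{\rho\varepsilon}$ by Lemma A.1(a). Therefore

$$\|P_-UP_+p\|\le e^{-\varepsilon t/2}e^{\rho\varepsilon}\|e^{-\varepsilon x/2}P_+p\|\le e^{-\varepsilon(t-\rho)}\|p\|\le e^{-\varepsilon}\|p\|.$$

The same bound holds for the adjoint $P_+U^{-1}P_-$. Similarly, for every $s>0$,

$$\|P_-\Psi^{-1}\varphi\|^2\le e^{-2st}\int e^{s^2-\xi^2+2\operatorname{Re}J(\varepsilon+s+i\xi)}d\xi\le CHe^{2Q(s)-2st}.$$

Optimizing over $s$ gives the bound $CHe^{-b^2}$. By reflection, it also holds for $\|P_+(\Psi^*)^{-1}\varphi\|^2$.

A Neumann series now solves

$$p+P_+U^{-1}q=P_+(\Psi^*)^{-1}\varphi,\qquad q+P_-Up=P_-\Psi^{-1}\varphi$$

with $p=P_+p$, $q=P_-q$, and $\|p\|+\|q\|\le R^Ce^{-b^2/2}$.

Set $r=\Psi^*p+\Psi q$. The equations say that $(\Psi^*)^{-1}(\varphi-r)$ vanishes on $(t,\infty)$ and that $\Psi^{-1}(\varphi-r)$ vanishes on $(-\infty,-t)$. Hence $r=\varphi$ outside $[-t,t]$. By Lemma A.1(a),

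$$\|e^{\psi}\widehat r\|\le R^Ce^{-b^2/2}.$$

Both facts remain true when $r$ is replaced by the even part of its real part, and we make this replacement.

Let $\kappa(x)=R\kappa_1(Rx)$ for a fixed smooth even density $\kappa_1$ supported on $[-1,1]$. Define

$$\widehat h=-\widehat\kappa\,\widehat r\,e^{\xi^2/2}\,\mathbb I\{|\xi|\le H\}.$$

The bound on $h$ follows from the Cauchy–Schwarz inequality. Finally,

$$\widehat g=\widehat\kappa(\widehat\varphi-\widehat r)+\widehat\kappa\,\widehat r\,\mathbb I\{|\xi|>H\}.$$

The first term is the transform of a smooth function that vanishes for $|z|\ge t+1$. For $j\le2$, the second contributes at most $\|\xi^j\widehat\kappa\|\,e^{-H^2/2}\|e^\psi\widehat r\|$ to $|g^{(j)}|$. ∎

The third lemma constructs the test function for the lower bounds. Let $K_0(x)=x^3e^{-x}\,\mathbb I\{x>0\}/6$, and let $H_0$ be a large absolute constant.

**Lemma A.3.** Let $H_0\le H\le R$. There is a real Lipschitz function $\omega$ on the line, supported on $[0,R^7]$, with $|\omega|+|\omega'|\le Ce^{H^2/4}$, such that $K=\varphi_2*\omega$ satisfies $\sup|K|\le C$,

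$$\big\|(1+|x|)\{K(x-\rho)-K_0(x)\}\big\|\le C(\log H)/H,\tag{A.1}$$

and

$$\int_{|x+d|\le5\ell}K(x)^2\,dx\ge R^{-C}e^{-A(d+5\ell)}\qquad\text{for }\rho+5\ell\le d\le2R.\tag{A.2}$$

*Proof.* Ignore at first the upper limit on the support, and define $\omega$ by

$$\mathcal L\omega(s)=(1+s)^{-4}\exp\{J(\varepsilon+2s)/2\},\qquad\operatorname{Re}s>-\varepsilon/2.$$

Moving the inversion contour to the right shows that $\omega(x)=0$ for $x\le0$. Moving it to $\operatorname{Re}s=-\varepsilon/4$ gives

$$|\omega(x)|+|\omega'(x)|\le Ce^{H^2/4-\varepsilon x/4}.\tag{A.3}$$

*Proof of (A.1).* The Fourier transform of $K(x-\rho)$ is $(1+i\xi)^{-4}e^{E(i\xi)}$, where

$$E(s)=s^2+J(\varepsilon+2s)/2-\rho s.$$

Lemma A.1(a) gives $\operatorname{Re}E(i\xi)\le1$, so $K$ is bounded by a constant. With $w=\varepsilon+2s$, Lemma A.1(b) gives

$$E'(s)=(2/\pi)w\arctan(w/H)-\varepsilon.$$

On $\operatorname{Re}w=\varepsilon$, the modulus of $\arctan(w/H)$ is at most $2|w|/H$ if $|w|\le H/2$, and at most $C\log H$ otherwise. Since $0\le E(0)\le H^{-2}$, it follows that

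$$|E(i\xi)|+|E'(i\xi)|\le C(1+|\xi|)^3(\log H)/H.$$

Thus $(1+i\xi)^{-4}(e^{E(i\xi)}-1)$ and its derivative have $L^2$ norm at most $C(\log H)/H$. Because $\widehat K_0=(1+i\xi)^{-4}$, Plancherel's theorem gives (A.1).

*Proof of (A.2).* Put $y=5\ell$, and choose $s$ with $Q'(s)=d$. Lemma A.1(b) gives $y\le s\le2R$. Since $J$ is increasing,

$$\int e^{-sx/2}K(x)\,dx\ge(1+R)^{-4}e^{Q(s)/2}.\tag{A.4}$$

Plancherel's theorem and Lemma A.1(a) give $\int e^{-\sigma x}K^2\,dx\le Ce^{Q(\sigma)}$ for every $\sigma\ge0$. Use this with $\sigma=s+y$ on $x<-d-y$ and with $\sigma=s-y$ on $x>-d+y$. The Cauchy–Schwarz inequality and $Q(s\pm y)\le Q(s)\pm dy+y^2/2$ yield

$$\int_{|x+d|>y}e^{-sx/2}|K|\,dx\le Ce^{Q(s)/2-y^2/4}=CR^{-25/4}e^{Q(s)/2}.$$

So the interval $|x+d|\le y$ contributes at least half of the right side of (A.4). Applying the Cauchy–Schwarz inequality once more,

$$\int_{|x+d|\le y}K^2\,dx\ge R^{-C}e^{Q(s)-s(d+y)}\ge R^{-C}e^{-A(d+y)}.$$

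*Truncation.* Multiply $\omega$ by a function that equals 1 up to $R^7-1$, decreases linearly to 0 at $R^7$, and vanishes thereafter. By (A.3), this changes $K$ by at most $Ce^{-R^3}$, both uniformly and in the norm of (A.1). The right side of (A.2) is at least $e^{-CR^2}$, so all of the conclusions persist. ∎

The last lemma uses the positivity of the prior.

**Lemma A.4.** Fix $D\ge1$ and put $I=[-D,D]$. Let $R$ be sufficiently large, $|t|\le R$, $H\le R$, and $H_1=H-10\ell\ge H_0$. Suppose that

$$|\log f(z)|\le\eta(1+z-t)^2\qquad\text{for }z\ge t.$$

Let $\rho_1$ and $A_1$ be $\rho$ and $A$ computed at $H_1$. Then, with constants that may depend on $D$:

(a) $f\ge c$ on $[t-\rho_1,t]$.

(b) $\pi(I)\le C$ if $t\le\rho_1-1-D$.

(c) $\pi(I)\le R^C\exp A_1(\max(t,\rho_1)+10\ell+D)$.

*Proof.* Take $\omega$ and $K$ from Lemma A.3 at $H_1$. Then $(x+\rho_1)K=\varphi_2*\widetilde\omega$, where $\widetilde\omega=(x+\rho_1)\omega-2\omega'$. For $p=\omega$ or $p=\widetilde\omega$, multiplying out the two normal densities gives

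$$\int(\varphi_2*p)(\beta-u)^2\,\pi(d\beta)=\iint p(x)p(y)\varphi_4(x-y)f\Big(u+\frac{x+y}2\Big)dx\,dy.$$

If $f$ is replaced by 1, the right side becomes $\|\varphi_2*p\|^2$.

On $[t,t+2R^7]$ we have $|f-1|\le C\eta R^{14}$. Also, $\int|p|\le CR^{14}e^{H_1^2/4}$ and $\eta e^{H_1^2/2}\le R^{-50}$. For $t\le u\le t+R^7$, the replacement therefore costs $O(R^{-8})$. By (A.1), for such $u$,

$$c\le\int K(\beta-u)^2\,\pi(d\beta)\le C,\qquad\int(\beta-u+\rho_1)^2K(\beta-u)^2\,\pi(d\beta)\le C.\tag{A.5}$$

Chebyshev's inequality and $\sup|K|\le C$ show that $\pi$ puts mass at least $c$ within a bounded distance of $u-\rho_1$. This proves (a).

Integrating the first upper bound in (A.5) over an interval $\mathcal U\subset[t,t+R^7]$ gives

$$\pi(I)\,\inf_{\beta\in I}\int_{\mathcal U}K(\beta-u)^2\,du\le C|\mathcal U|.$$

For (b), take $\mathcal U=[\rho_1-1-D,\rho_1+D]$. The infimum is at least $\int_0^1K(x-\rho_1)^2dx$, which is at least $c$ by (A.1). For (c), put $d=\max(t,\rho_1)+5\ell+D$, take $\mathcal U=[d-5\ell-D,d+5\ell+D]$, and use (A.2). ∎

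### Proof of Theorem 3

Let $R=a+H$.

**Part (a).** We may assume that $t\le T(a,H)\le R$. We may also assume that $H_1=H-10\ell\ge H_0$, since otherwise $T(a,H)\le a+C\ell$ and the claim is immediate.

Put $\lambda=0$ in case (i) and $\lambda=t-m(t)\ge0$ in case (ii). Set $\tilde t=t-\lambda$ and $\tilde a=a-\lambda$. Since $m$ is nondecreasing, $-\mathrm{Cut}\le\tilde t\le R$.

Let $\tilde\pi$ be proportional to $e^{\lambda\beta}\pi(d\beta)$, normalized so that its marginal satisfies $\tilde f(\tilde t)=1$. Its posterior at $z$ equals the posterior of $\pi$ at $z+\lambda$. Integrating (1), once in case (i) and twice in case (ii), shows that Lemma A.4 applies to $\tilde\pi$ at $\tilde t$.

For $|z|\le a-1$, selectivity gives

$$\mathbb E(e^{\pm\beta}\mid z)=\exp\int_z^{z\pm1}m(x)\,dx\le e^{\mathrm{Cut}}.$$

With $D=\mathrm{Cut}+2$, the posterior probability of $I$ is then at least $1/2$. Together with Lemma A.4(a), this gives

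$$\tilde\pi(I)\ge c\exp\{(|z|-D)_+^2/2\}\qquad\text{if }|z+\lambda|\le a-1\text{ and }\tilde t-\rho_1\le z\le\tilde t.\tag{A.6}$$

Let $D_1$ be a large constant, and take $a_0\ge D_1$. If $t-a\ge\rho_1-2D_1$, the result follows from $T(a,H)\le a+\rho_1+10\ell$. Assume therefore that $\tilde t-\rho_1<\tilde a-2D_1$.

Then (A.6) applies at both $z=\tilde a-D_1$ and $z=\tilde a-1$. One of these points has modulus at least $(D_1-1)/2$. For large $D_1$, the resulting lower bound on $\tilde\pi(I)$ exceeds the constant in Lemma A.4(b). It follows that $\tilde t>\rho_1-1-D$, and hence that $\tilde a>1+D$.

Put $t'=\max(\tilde t,\rho_1)+10\ell+D$, so that $\rho_1\le t'\le\tilde t+C\ell$. Comparing (A.6) at $z=\tilde a-1$ with Lemma A.4(c) gives

$$\tilde a\le\sqrt{2A_1(t')}+C\ell.$$

By Lemma A.1(c),

$$T(a,H)\le T(\tilde a,H_1)+\lambda+10\ell\le t'+\lambda+C\ell\le t+C\ell.$$

**Part (b).** Put $W=e^{(a+1)^2/2}$ and apply Lemma A.2 with $b=a+1+C_1\ell$. For a large constant $C_1$, we have $W\sup|h|\le1/10$ and

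$$W(|g|+|g'|+|g''|)\le\eta/10\qquad\text{for }|z|\ge T(b,H)+2.$$

Consider the prior

$$\pi(d\beta)=\{W\kappa(\beta)+1+Wh(\beta)\}\,d\beta.\tag{A.7}$$

Its density is positive, and its marginal is $f=1+Wg$. By (1), it satisfies (2) with tolerance $\eta/2$ beyond $T(b,H)+2\le T(a,H)+C\ell$. Moreover,

$$m(a)\le\frac1R+\frac{2(a+1)}{W\varphi(a+1/R)}\le\frac{\mathrm{Cut}}2$$

for $a\ge a_0$. Since $m$ is odd and nondecreasing, the prior is $a$-selective.

To make it proper, multiply (A.7) by $e^{-\tau|\beta|}$. The density in (A.7) is bounded above and away from zero. So the posterior density of $\beta-z$ is bounded by a multiple of $\varphi$, uniformly in $z$. Up to normalization, the new factor lies between $e^{-\tau|\beta-z|}$ and $e^{\tau|\beta-z|}$. The changes in $m$ and $v$ therefore tend to zero uniformly in $z$ as $\tau\downarrow0$, and a small $\tau$ suffices. ∎

### Proof of Theorem 4

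The leading term in the statement equals $A(t)-t^2/2$.

For the upper bound, first suppose that $H-10\ell<H_0$. Then $t^2/2-A(t)\le H^2/2\le CR\ell$, and there is nothing to prove. Otherwise normalize so that $f(t)=1$, and apply Lemma A.4(c) with $D=1$. Lemma A.1(b) gives $A_1(d)\le A(d+10\ell)$. With Lemma A.1(c), this yields

$$\log\pi(I)\le A(t)+CR\ell.$$

The posterior probability is at most $\varphi(t-1)\pi(I)$, which gives the upper bound.

For the lower bound, if $t<\rho+2$, then $A(t)=O(R)$ and the flat prior suffices. Otherwise choose $b$ with $T(b,H)=t-2$. Use (A.7) with $W=R^{-C_1}e^{b^2/2}$ and $C_1$ large. As before, (2) holds and $f(t)\le2$. The posterior probability is at least $W\varphi(t+1)/2$, and $b^2/2=A(t-2)\ge A(t)-2t$. ∎

### Proof of Theorem 5

Let $R=a+H$ and $q(z)=\delta(z)-z$. The bias is $q*\varphi$.

**Part (a).** At $\beta=a-D_2$, with $D_2$ a large constant, the Cauchy–Schwarz inequality on $\{|Z|>a\}$ gives $\mathbb E_\beta|\delta|\le\mathrm{Cut}+a/4$. The bias there exceeds 1 in modulus, so $t>a-D_2$. We may therefore assume that $H_1=H-10\ell$ exceeds any prescribed constant.

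The bound on mean squared error gives $\int_x^{x+1}q^2\le Ca^2$ for all $x$. Hence

$$\int\frac{q(z)^2}{(1+|z-b|)^2}\,dz\le Ca^2\qquad\text{for every }b.\tag{A.8}$$

Apply Lemma A.3 at $\sqrt2H_1$ with size parameter $2R$, and rescale $\omega$, $K$, and $K_0$ by $p(x)\mapsto\sqrt2\,p(\sqrt2x)$. After rescaling, $K=\varphi*\omega$, the function $\omega$ is supported on $[0,\infty)$, and $\int|\omega|\le CR^7e^{H_1^2/2}$. Also, (A.1) holds with $H_1$ and $\rho_1=2H_1/\pi$. For $u\ge t$,

$$\Big|\int q(z)K(z-u)\,dz\Big|=\Big|\int\omega(x)(q*\varphi)(u+x)\,dx\Big|\le1.$$

Let $b=a-D_3$ for a large constant $D_3$, and suppose that $t\le b+\rho_1$. Taking $u=b+\rho_1$ and using (A.1) and (A.8), we obtain

$$\Big|\int q(z)K_0(z-b)\,dz\Big|\le1+Ca(\log H_1)/H_1.\tag{A.9}$$

On $[b,a]$ we have $q\le-a/2$. The density $K_0$ is supported on $[0,\infty)$ and has an exponential tail. By (A.8), the integral in (A.9) is therefore at most $-a/4$ when $D_3$ is large. This contradicts (A.9) for large $a_0$ and $H_1$. Hence $t>a-D_3+\rho_1$, which proves (a).

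**Part (b).** Apply Lemma A.2 with $b=C_1\ell$. For large $C_1$, we have $\sup|h|\le R^{-4}$, and $|g(z)|\le R^{-4}\eta$ for $|z|\ge\rho+b+2$. Let $p(z)=z\,\mathbb I\{|z|\le a+1\}$, and define

$$\delta(z)=z-\{p*(\kappa+h)\}(z).$$

Because $\kappa$ is even, $(p*\kappa)(z)=z$ for $|z|\le a$. There $|\delta(z)|\le(a+1)^2R^{-4}\le\mathrm{Cut}$. Everywhere $|\delta(z)-z|\le a+2$, so the mean squared error is at most $(a+3)^2\le4a^2$. The bias is $-p*g$, whose modulus is at most $\eta$ for $|\beta|\ge a+\rho+b+3$.

**Part (c).** At $\beta=\max(t,a)$, the modulus of the bias is

$$\int_0^\infty\{z-\delta(z)\}\{\varphi(z-\beta)-\varphi(z+\beta)\}\,dz.$$

The integrand is nonnegative. The interval $[a-1,a]$ contributes at least

$$\tfrac12(a-1-\mathrm{Cut})\,\varphi(\beta-a+1)\ge e^{-(\beta-a+1)^2/2}.$$

Thus $\beta\ge a+H-1>a$, and so $t=\beta\ge a+H-1$. ∎
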